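# Bias Reduction of Arbitrary Order from Local Linear Fits without Smoothness of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng, Huang, Liu and Peng (2018) lowered the bias of the local linear estimator from order $h^2$ to order $h^4$ by combining fits at several bandwidths. We study how far such combinations can go for one covariate, a kernel proportional to $(1-u^2)_+^\nu$ with integer $\nu\ge1$, and a regression function of known Hölder smoothness $s>2$. For an arbitrary design density, at each Lebesgue point where it is positive, a bounded number of fits gives bias of order $h^s$ and the same asymptotic variance as ordinary extrapolation. The weights depend on the design and may be very large. We therefore also choose the bandwidths and weights by a linear program. For every design density and every $\varepsilon>0$, at a random evaluation point, its weights are $O_p(n^\varepsilon)$ and its error is within a factor $O_p(n^\varepsilon)$ of the optimal rate. If the density is $\alpha$-Hölder and bounded away from zero, the program attains the rate for smoothness $\min(s,3+\alpha)$ at all points, the boundary included. No combination whose weights obey the same polynomial bound has a better worst-case rate. Under the analogous bound, nonrandom weights cannot pass $\min(s,2+\alpha)$.

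**Key words and phrases:** Bandwidth series; Boundary effect; Extrapolation; Minimax rate; Rough design.

## 1. Introduction

The local linear estimator is simple to compute, and its $O(h^2)$ bias requires no smoothness of the design density (Fan and Gijbels, 1996). It cannot exploit more than two derivatives of the regression function. Local polynomials of higher degree can, and they attain the optimal rate $n^{-s/(2s+1)}$ for smoothness $s$ (Stone, 1980). A long line of work asks whether this accuracy can be had from low-order fits alone.

One group of methods changes the location of the fit or applies the smoother repeatedly. See Choi and Hall (1998), He and Huang (2009) and, for derivatives, Chang and Braun (2026). A second group extrapolates over the bandwidth. It goes back to the generalized jackknife (Schucany and Sommers, 1977; Jones and Foster, 1993) and includes Lin and Li (2008), Yao (2012) and Wu, Liu and Zhou (2013).

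Our starting point is Theorem 1 of Cheng, Huang, Liu and Peng (2018), hereafter CHLP. They regress local linear fits on the squared bandwidth and show that, at an interior point, the intercept has bias of order $h^4$ and variance of order $(nh)^{-1}$. They leave the choice of the bandwidth series open.

Extrapolation of every order was obtained by Okuno and Shimodaira (2020) for nearest neighbours and by Cao et al. (2021) for regression on the distance, in any dimension. Both assume that the design density is as smooth as the regression function. The reason for such an assumption is that extrapolation expands the bias in powers of $h$, and the coefficients involve derivatives of the density.

We show that, for local linear fits in one dimension, this assumption can be removed, and we find the price in terms of the size of the weights. The kernel is proportional to $(1-u^2)_+^\nu$ throughout, and $s>2$ is known.

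* With unrestricted weights, bias of any order is attainable at every Lebesgue point at which the density is positive. The asymptotic variance is unchanged (Theorem 1).
* With weights of size $n^\varepsilon$, the optimal rate is attainable up to a factor $n^\varepsilon$, outside a set of points of vanishing probability, for every density (Theorem 2).
* Over $\alpha$-Hölder densities bounded away from zero, and under a stated polynomial bound on the weights, the best worst-case rate is that of smoothness $\min(s,3+\alpha)$. For nonrandom weights it is that of $\min(s,2+\alpha)$ (Theorems 3 and 4).

The rate $n^{-s/(2s+1)}$ itself is classical and no estimator improves on it. What is new, to our knowledge, is that combinations of local linear fits reach it on rough designs, together with the sharp limits when their weights are restricted.

Section 2 presents the estimator of arbitrary order. Section 3 treats the choice of bandwidths, the boundary and the lower bounds. Section 4 is a summary, and all proofs are in the Supplementary Materials.

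## 2. Bias Reduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from
$$Y=m(X)+\sigma(X)e,$$
where $e$ is independent of $X$ with mean zero and variance one. Write $\mathbb X=(X_1,\dots,X_n)$. The following conditions hold throughout.

(a) $X$ has a density $f$ on $[0,1]$, and $\sigma$ is bounded.

(b) $K$ is the probability density proportional to $(1-u^2)_+^\nu$, for an integer $\nu\ge1$. This covers the Epanechnikov, biweight and triweight kernels. Put $\mu_k=\int u^kK(u)du$.

(c) $m\in\Sigma(s,L)$ for some $s>2$. With $p=\lceil s\rceil-1$, this means that the derivatives of orders $0,\dots,p$ are bounded by $L$ and $|m^{(p)}(x)-m^{(p)}(y)|\le L|x-y|^{s-p}$.

Fix $x$ and put $u_i=X_i-x$. The local linear fit with bandwidth $t$ is $\widehat m_t(x)=\sum_i\ell_i(t)Y_i$. A *combination* is a finite sum $\sum_jg_j\widehat m_{h_j}(x)$ with $\sum_jg_j=1$. Its bandwidths and weights may depend on $x$ and $\mathbb X$, but not on the responses. We write $\|g\|=\sum_j|g_j|$ and
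$$R(\widetilde m;x)=\sup_{m\in\Sigma(s,L)}\Big(\mathrm E\big[\{\widetilde m(x)-m(x)\}^2\mid\mathbb X\big]\Big)^{1/2},\qquad \rho_n(\gamma)=n^{-\gamma/(2\gamma+1)}.$$

Take constants $C_j>0$ and $g_j$, $j=1,\dots,B$, such that
$$\sum_jg_j=1,\qquad \sum_jg_jC_j^k=0\quad\text{for even }k\in[2,p],\tag{2.1}$$
and let $W(u)=\sum_jg_jK(u/C_j)/C_j$. For $s=4$, both the ordinary and the weighted least squares weights of CHLP satisfy (2.1).

Let $\mathcal E$ be the set of even integers in $[0,p]$ and $\mathcal O$ the set of odd integers in $[3,p]$. Let $\widehat c_j$ be the coefficient of $(u_i/jh)^3$ in the unweighted cubic fit to the data with $|u_i|<jh$. Lemma 1 below shows that $\widehat c_j$ is *exactly* a linear combination of $2\nu+1$ local linear fits. Define
$$m^*(x)=\sum_{j=1}^Bg_j\widehat m_{C_jh}(x)+\sum_{j=1}^{|\mathcal E|}a_j\widehat m_{jh}(x)+\sum_{j=1}^{|\mathcal O|}a_j'\widehat c_j.\tag{2.2}$$
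The $p$ coefficients $a_j,a_j'$ solve the $p$ linear equations which make (2.2) exact for the responses $Y_i=u_i^k$, $k\in\mathcal E\cup\mathcal O$.

**Theorem 1.** *Assume (a)–(c) and (2.1). Let $x\in(0,1)$ be a Lebesgue point of $f$ with $f(x)>0$, let $\sigma$ be continuous at $x$, and let $h\to0$ and $nh\to\infty$. With probability tending to one, $m^*(x)$ is well defined, is a combination of at most $B+(2\nu+1)p$ local linear fits, and is conditionally unbiased for all polynomials of degree $p$. Moreover,*
$$\sup_{m\in\Sigma(s,L)}\big|\mathrm E[m^*(x)\mid\mathbb X]-m(x)\big|=O_p(h^s),\qquad 
\mathrm{Var}[m^*(x)\mid\mathbb X]=\frac{\sigma^2(x)\int W^2+o_p(1)}{nhf(x)}.$$
*If $s$ is an integer and $m^{(s)}$ is continuous near $x$, the conditional bias equals*
$$\frac{m^{(s)}(x)}{s!}\,h^s\int u^sW(u)du+o_p(h^s).$$
*For $h=n^{-1/(2s+1)}$ we have $R(m^*;x)=O_p\{\rho_n(s)\}$.*

**Remark 1.** For $s=4$ the variance is exactly that in Theorem 1 of CHLP, and the bias is $m^{(4)}(x)\mu_4h^4\sum_jg_jC_j^4/24+o_p(h^4)$. The term involving $m^{(2)}(x)$ in their bias constant has disappeared, and $f$ need not even be continuous.

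**Remark 2.** By Lemma 1, the unweighted local cubic estimator is almost surely a combination of three Epanechnikov local linear fits. However, the three bandwidths lie between two consecutive distances $|u_i|$, and Theorem 1 gives no control of the weights. Large weights magnify any error in the individual fits, so we next restrict them.

## 3. Extensions and Optimality

### 3.1 Choice of the Bandwidth Series

Both of the following quantities are computable from the design:
$$M_k(t)=\sum_i\ell_i(t)u_i^k,\qquad \Gamma(t)=\sum_i|\ell_i(t)||u_i|^s+\Big\{\sum_i\ell_i(t)^2\Big\}^{1/2}.$$
Let $t$ range over the multiples of $1/n$ in $(0,1/2]$ at which the fit is defined. Minimize
$$Q(g)=\sum_{k=2}^p\Big|\sum_tg_tM_k(t)\Big|+\sum_t|g_t|\Gamma(t)\qquad\text{subject to }\sum_tg_t=1.\tag{3.1}$$
Minimizing a bound on the worst-case risk follows Sacks and Ylvisaker (1978), and the $\ell_1$ form recalls Elfving (1952).

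Problem (3.1) is a linear program with $p$ equality constraints. It therefore has a solution $\check g$ that uses at most $p$ bandwidths, which we select by a fixed rule. Put $\check m(x)=\sum_t\check g_t\widehat m_t(x)$ and $Q^*(x)=Q(\check g)$, with $Q^*=\infty$ if no fit is defined. The estimator requires $s$, but not $f$, $L$ or $\sigma$. Taylor's formula and the inequality $\Gamma(t)\ge n^{-1/2}$ give
$$R(\check m;x)\le(L+\sup\sigma)\,Q^*(x),\qquad \|\check g\|\le n^{1/2}Q^*(x).\tag{3.2}$$

**Theorem 2.** *Assume (a)–(c), with $f$ an arbitrary density. Let $X_0$ have density $f$ and be independent of the data. For every $\varepsilon>0$, at the point $x=X_0$,*
$$R(\check m;X_0)=O_p\{n^\varepsilon\rho_n(s)\},\qquad \|\check g\|=O_p(n^\varepsilon).$$

**Remark 3.** The bias of the individual fits need have no expansion in powers of the bandwidth here, and the proof rests on a dichotomy instead. The program can fail at $x$ only if some polynomial is nearly invisible to all the fits at $x$. This ties the design on one side of $x$ to its mirror image on the other side. If it happens for a positive proportion of points, composing the reflections forces the design to be smooth up to the same small error. In that case extrapolation works after all.

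### 3.2 Uniform Rates and the Boundary

For $\alpha>0$ and a fixed $L_1>1$, let $\mathcal F(\alpha)$ consist of the densities in $\Sigma(\alpha,L_1)$ that satisfy $f\ge1/L_1$ on $[0,1]$. Put
$$\gamma_1=\min(s,3+\alpha),\qquad\gamma_0=\min(s,2+\alpha).$$

**Theorem 3.** *Assume (a)–(c). There is a constant $C$ such that, with probability tending to one uniformly in $f\in\mathcal F(\alpha)$,*
$$\sup_{0\le x\le1}R(\check m;x)\le C\rho_n(\gamma_1),\qquad \sup_{0\le x\le1}\|\check g\|\le Cn^{1/2}\rho_n(\gamma_1),\qquad \max_{x\in\{0,1\}}R(\check m;x)\le C\rho_n(s).$$

**Remark 4.** For $s=4$ and a Lipschitz density bounded away from zero, at most three fits give the rate $n^{-4/9}$ at every point. The estimator of CHLP needs a modified regression near the boundary. Here the endpoints are easier than the interior.

### 3.3 Lower Bounds

**Theorem 4.** *Assume (a)–(c), let $x=1/2$ and $\sigma\equiv1$, and consider any number of bandwidths in $(0,1/2]$. For each $\Lambda>0$ and $\eta\in(0,1)$ there is $c>0$ such that the following hold for all large $n$.*

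*(i) There is $f\in\mathcal F(\alpha)$ for which, with probability at least $1-\eta$, every combination with $\|g\|\le\Lambda n^{1/2}\rho_n(\gamma_1)$ has $R\ge c\rho_n(\gamma_1)$.*

*(ii) For every choice of nonrandom bandwidths and weights with $\|g\|\le\Lambda n^{1/2}\rho_n(\gamma_0)$, there is $f\in\mathcal F(\alpha)$ for which $R\ge c\rho_n(\gamma_0)$ with probability at least $1-\eta$. Here $R=\infty$ if a fit is undefined.*

**Remark 5.** By Theorem 3, $\check m$ belongs to the class in (i) for large $\Lambda$ and attains the bound. Thus (3.1) answers the question of CHLP about the bandwidth series, at the level of rates. The bound in (ii) is attained by ordinary extrapolation, as noted in Section S4.

For example, take $s=4$ and $\alpha=1$. No nonrandom scheme covered by (ii), including that of CHLP, has a worst-case rate better than $n^{-3/7}$, whereas $\check m$ has rate $n^{-4/9}$.

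## 4. Summary

For the kernels in (b), combinations of local linear fits reduce the bias to any order without smoothness of the design. Design smoothness limits the rate, by more than a factor $n^\varepsilon$, only when the weights are restricted, and then only on a set of points of vanishing probability.

We do not know whether the factor $n^\varepsilon$ in Theorem 2 can be removed. Other kernels, several covariates and unknown $s$ are not covered. The results are theoretical, and we report no numerical study.

## Supplementary Materials

### S1. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line, and $|A|$ is Lebesgue measure. For a measure $\lambda$, a centre $y$, a bandwidth $t$ and a function $\phi$ of the displacement $u$, put
$$T_k=\frac1t\int K(u/t)(u/t)^k\phi(u)\,\lambda(y+du),\qquad \mathcal L_{y,t}\phi=\frac{S_2T_0-S_1T_1}{D},\qquad D=S_0S_2-S_1^2,$$
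where $S_k$ is $T_k$ with $\phi=1$. For the empirical measure $P_n$, $\mathcal L_{y,t}\phi$ is the local linear fit to $\phi$. Multiplying $\lambda$ by a constant leaves $\mathcal L$ unchanged. Always $\mathcal L1=1$ and $\mathcal Lu=0$. Under Lebesgue measure, $\mathcal Lu^k=\mu_kt^k$.

We use four facts.

**(F1)** Suppose two measures differ by at most $\Delta t$ on every subinterval of the window. Integration by parts shows that their values of $T_k$ differ by at most $C\Delta$ times the sum of $\sup|\phi|$ and the variation of $\phi$ on the window.

**(F2)** Let $y$ be a Lebesgue point with $f(y)>0$, and let $t\to0$ and $nt\to\infty$. Then $P_n(y+tA)/\{tf(y)\}-|A|\to0$ in probability, uniformly over subintervals $A$ of a fixed bounded interval. This follows from Chebyshev's inequality and monotonicity.

**(F3)** With probability at least $1-2e^{-2z^2}$, $P_n$ differs from the law of $X$ by at most $2zn^{-1/2}$ on all intervals (Massart, 1990).

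**(F4)** Call $t$ regular if the window has $P_n$-mass at most $Ct$ and $D\ge c$. Then $|\ell_i(t)|\le C/(nt)$. Since $K$ is Lipschitz, $M_k$ has derivative $O(t^{k-1})$ on any regular range. Suppose $t_j\to0$, $nt_j\to\infty$, all bandwidths in $[t_j,t_j+1/n]$ are regular, and $\sum g_j=1$. Rounding the $t_j$ up to the grid gives
$$Q^*\le C\sum_{k=2}^p\Big|\sum_jg_jM_k(t_j)\Big|+C\sum_j|g_j|\{t_j^s+(nt_j)^{-1/2}\}.\tag{S1}$$

Finally, a matrix $(j^k)$ with distinct positive nodes $j$ and distinct exponents $k$ is nonsingular, by Descartes' rule of signs.

### S2. Proof of Theorem 1

**Lemma 1.** *Fix $x$ and $r>0$, and let $\mathcal I=\{i:|u_i|<r\}$. The following holds almost surely on the event that $\mathcal I$ has at least $2\nu+2$ elements. The fits at any $2\nu+1$ distinct bandwidths in $(\max_{\mathcal I}|u_i|,r]$ span all statistics $\sum_{\mathcal I}w(u_i)Y_i$ for which $w$ is a polynomial of degree at most $2\nu+1$ with $\sum_{\mathcal I}u_iw(u_i)=0$.*

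*Proof.* Put $z=t^{-2}$ and $U_k(z)=\sum_{\mathcal I}u_i^k(1-zu_i^2)^\nu$. The weight function of the fit is a nonzero multiple of
$$w_z(u)=(1-zu^2)^\nu\{U_2(z)-uU_1(z)\}.$$

The coefficients of $U_1$ and $U_2$ are nonzero multiples of the power sums of the $u_i$ of orders $1,\dots,2\nu+2$. These power sums are algebraically independent. The resultant of $U_1$ and $U_2$ is therefore a nonzero polynomial in the $u_i$. There are finitely many possible sets $\mathcal I$, so almost surely $U_1$ and $U_2$ are coprime and $U_2$ has degree $\nu$.

Let $\Phi$ be a linear functional on polynomials of degree at most $2\nu+1$ that annihilates $w_z$ at $2\nu+1$ values of $z$. Put $A_0(z)=\Phi\{(1-zu^2)^\nu\}$ and $A_1(z)=\Phi\{u(1-zu^2)^\nu\}$. These polynomials have degree at most $\nu$ and determine $\Phi$.

The polynomial $A_0U_2-A_1U_1$ has degree at most $2\nu$ and has $2\nu+1$ roots, so it vanishes. Coprimality makes $(A_0,A_1)$ a constant multiple of $(U_1,U_2)$. Hence $\Phi$ is a multiple of $w\mapsto\sum_{\mathcal I}u_iw(u_i)$, which proves the lemma. ∎

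The weights of $\widehat c_j$ are a cubic in $u_i$ orthogonal to $u_i$, so Lemma 1 applies to them. This gives the stated number of fits.

Apply the terms of (2.2) to the responses $(u_i/h)^k$. By (F1) and (F2), $\widehat m_{jh}$ converges in probability to $\mu_kj^k$, and $\widehat c_j$ converges to $b_kj^k$, where
$$b_k=\int_{-1}^1v^k(v^3-3v/5)\,dv\Big/\int_{-1}^1(v^3-3v/5)^2dv .$$
For $k\in\mathcal E$ we have $\mu_k>0=b_k$. For $k\in\mathcal O$ we have $b_k>0=\mu_k$. The matrix of the equations for $(a,a')$ thus converges to a nonsingular block diagonal matrix. By (2.1), the right-hand side converges to zero. So $(a,a')$ exists with probability tending to one and is $o_p(1)$.

The estimator reproduces $u^k$ for $k\in\mathcal E\cup\mathcal O$ by construction, and for $k=1$ because every term does. In particular, its weights on the fits sum to one.

Write $m^*(x)=\sum w_iY_i$. The $w_i$ vanish for $|u_i|>Ch$, and uniformly in $i$,
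$$w_i=\{W(u_i/h)+o_p(1)\}/\{nhf(x)\}.$$
The bias is the $w$-weighted sum of the Taylor remainders of order $p$, and the variance is $\sum w_i^2\sigma^2(X_i)$. All the assertions now follow from (F1) and (F2). ∎

### S3. Proof of Theorem 2

Let $\mathcal P$ be the space of polynomials $P(u)=\sum p_ku^k$ of degree at most $p$ with $p_1=0$, normed by $\|P\|=\sum|p_k|$. Let $I=[0,1/2]$. For a measure $\lambda$ on $[-2,2]$, define
$$F_1(y)=\lambda([-2,y])-(y+2),\qquad F_{j+1}(y)=\int_{-2}^yF_j,\qquad F=F_{\nu+1}.$$

**Lemma 2.** *For $\eta\in(0,1/2)$ and an integer $N\ge1$, there are $\theta\in(0,1/2)$ and $\kappa,r_*,C_*>0$, depending only on $\eta,N,p,\nu$, with the following property. Suppose $|\lambda(A)-|A||\le\kappa$ for all intervals $A\subset[-2,2]$. For $\zeta>0$ put*
$$\omega(y)=\zeta+\min_{P\in\mathcal P,\ \|P\|=1}\ \max_{\theta\le t\le1}|\mathcal L_{y,t}P|.$$
*Let $I_0$ be the set of $y\in I$ for which some polynomial $\pi$, of degree less than $N$ and with coefficients bounded by $C_*$, satisfies*
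$$|F(y+u)-\pi(u)|\le C_*\{\omega(y)+|u|^N\}\qquad(|u|\le r_*).\tag{S2}$$
*Then $|I\setminus I_0|\le\eta$.*

The proof obtains regularity by averaging a functional equation, a device that is classical for exact equations (Járai, 2005). We also use Raikov's inequality, in the form of Kneser (1956): nonempty compact subsets of a circle of total measure one satisfy $|A+B|\ge\min(1,|A|+|B|)$.

*Proof.* The constant $\kappa$ is chosen last, and no other constant depends on it. Note that $|F_j|\le4^{j-1}\kappa$. The functions $F$ and $\omega$ are continuous, so $I_0$ is closed.

Suppose that $Z=I\setminus I_0$ has measure greater than $\eta$. Let $\delta>0$ be a median of $\omega$ on $Z$. Then $Z_-=Z\cap\{\omega\le\delta\}$ and $Z_+=Z\cap\{\omega\ge\delta\}$ each have measure at least $\eta/2$. We obtain a contradiction by finding a point of $Z_+$ that satisfies (S2). If $\delta\ge\kappa$, then $\pi=0$ works once $C_*\ge4^\nu$. So assume $\delta<\kappa$.

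*Step 1: choice of a point.* Call $(x,P)$ admissible if $x\in I$, $P\in\mathcal P$, $\|P\|=1$, and $|\mathcal L_{x,t}P|\le\delta$ for all $t\in[\theta,1]$. Every $x\in Z_-$ belongs to an admissible pair.

For such a pair, (F1) gives $\sum_{k\text{ even}}\mu_kp_kt^k=O(\kappa)$ on $[1/2,1]$. So the even part of $P$ has norm $O(\kappa)$, and the odd part has norm at least $1/2$. If $p=2$ this is already a contradiction. Otherwise put
$$H_P(t)=\sum_{k\text{ odd}}(\mu_2-\mu_{k+1})p_kt^k .$$
Its norm is at least $(\mu_2-\mu_4)/2$. On $[-1,1]$ we have $|H_P(t)|\le|t|$ and $|H_P'(t)|\le p$.

A polynomial of bounded degree whose norm is bounded below has uniformly small sublevel sets. We can therefore fix $\theta$ so that $\{|t|\le1/2:|H_P(t)|<2\theta\}$ always has measure at most $\eta/4$.

Consider the set of $(x,y)\in I^2$ such that some admissible $(x,P)$ has $|H_P(y-x)|\ge2\theta$. It is compact, and its intersection with $Z_-\times Z_+$ has area at least $\eta^2/8$. Hence some $y_0\in Z_+$ has a section of measure at least $\eta^2/4$.

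Put $k_0=\lceil2/\eta^2\rceil$ and $r_k=2^{-k}\theta/p$. Divide $I$ into closed intervals of a fixed equal length $l$ with $(4k_0+4)l\le r_N$. One of them meets the section in a compact set $E$ with $|E|\ge\eta^2l/2$. For each $x\in E$, fix a corresponding polynomial $P=P_x$.

The set $E$ lies on one side of $y_0$, at distance at least $2\theta$. We suppose that it lies to the left. In the other case, interchange $y$ and $2x-y$ in Step 2.

*Step 2: a reflection identity.* Let $x\in E$, $|y-y_0|\le r_0$ and $t=y-x$. Then $\theta\le t\le1$ and $|H_P(t)|\ge\theta$. Put
$$z=F(y),\qquad z'=(-1)^{\nu+1}F(2x-y).$$

The integrands of $S_k$ and $T_k$ are polynomials on the window and vanish to order $\nu$ at its ends. Integrating by parts until the polynomial is exhausted gives
$$S_k=S_k^\circ+\beta\{z+(-1)^kz'\},\qquad T_k=T_k^\circ+\beta\{P(t)z+(-1)^kP(-t)z'\},$$
where $\beta=(-1)^\nu K^{(\nu)}(1-)\,t^{-\nu-1}\ne0$. Here $S_k^\circ$ and $T_k^\circ$ are the values under Lebesgue measure plus linear forms in $G(y)$ and $G(2x-y)$. The vector $G=(F_{\nu+2},F_{\nu+3},\dots)$ has fixed finite length, and the coefficients of the forms are smooth in $t$.

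In $S_2T_0-S_1T_1$ the terms in $z^2$ and $z'^2$ cancel. If $P$ were odd and $G$ were zero, this expression would equal $\beta H_P(t)(z-z')$. By admissibility it is $O(\delta)$. Dividing by $\beta H_P(t)$ gives
$$z-z'+a_0+a_1z+a_2z'+a_3zz'=O(\delta).\tag{S3}$$
Each $a_i$ is a polynomial in $G(y)$ and $G(2x-y)$. Its coefficients have derivatives in $y$ up to order $N$ bounded by $C$, and its constant term is $O(\kappa)$.

Solving (S3) shows that each of $z,z'$ is, up to $O(\delta)$, a fractional linear function of the other. The matrix of this function is within $O(\kappa)$ of the identity.

*Step 3: translations.* Let $x_0=\min E$, and let $d\in[\eta^2l/2,l]$ be the diameter of $E$. By Raikov's inequality, the $k_0$-fold sum of $E-x_0$ covers the circle $\mathbb R/d\mathbb Z$. Also $d\in E-E$. Therefore every $\tau\in[-2d,2d]$ is a sum of at most $2k_0+1$ numbers of the form $2(x'-x)$ with $x,x'\in E$. Each such number is the translation obtained by reflecting about $x$ and then about $x'$.

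*Step 4: gaining derivatives.* Let $J_k=[y_0-r_k,y_0+r_k]$ and $J_k'=2x_0-J_k$. These intervals are disjoint. We show, by induction on $k\le N$, that on each of them $F$ is within $C\delta$ of a function with $C^k$ norm at most $C$. For $k=0$ take $F$ itself.

Assume the claim for $k<N$. By integration, $G$ is within $C\delta$ of a function with bounded $C^{k+1}$ norm on $J_k$ and on $J_k'$. Substitute this function for $G$ in (S3). The error remains $O(\delta)$. The $a_i$ remain $O(\kappa)$, because $\delta<\kappa$, and they now have bounded $C^{k+1}$ norm in $y$.

Take $y\in J_{k+1}$ and $|\tau|\le2d$, and apply the reflections from Step 3. By the choice of $l$, the successive points alternate between $J_k$ and $J_k'$. Composing the relations (S3) gives
$$F(y+\tau)=\Psi_\tau\{y,F(y)\}+O(\delta),$$
where $\Psi_\tau(y,\cdot)$ is fractional linear. Its matrix is within $O(\kappa)$ of the identity and has bounded $C^{k+1}$ norm in $y$, uniformly in $\tau$.

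Let $\chi$ be a smooth probability density supported in $[-2d,2d]$, with derivatives up to order $N$ bounded by $C$. Then $\bar F(y)=\int F(y+\tau)\chi(\tau)d\tau$ is $O(\kappa)$ and has bounded $C^N$ norm. Since $F$ is uniformly continuous, $\bar F$ is uniformly within $\delta$ of a finite convex combination of translates $F(\cdot+\tau_i)$. Let $\bar\Psi$ be the same convex combination of the $\Psi_{\tau_i}$. Then
$$\bar\Psi\{y,F(y)\}=\bar F(y)+O(\delta).$$

For small $\kappa$ and $|z|\le1$, we have $\bar\Psi(y,z)=z+O(\kappa)$ and $1/2\le\partial_z\bar\Psi\le2$. So the equation $\bar\Psi(y,z)=\bar F(y)$ has a unique solution $z=\widetilde F(y)\in[-1,1]$, and $|\widetilde F-F|\le C\delta$. By the implicit function theorem, $\widetilde F$ has bounded $C^{k+1}$ norm. Starting the reflections in $J_{k+1}'$ gives the same conclusion there, which completes the induction.

Finally, let $\pi$ be the Taylor polynomial at $y_0$ of the $C^N$ approximant. Since $\delta\le\omega(y_0)$, (S2) holds at $y_0$ with $r_*=r_N$ and a constant depending only on $\eta,N,p,\nu$. Taking $C_*$ to be at least this constant gives the contradiction. ∎

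**Lemma 3.** *In the setting of Lemma 2, let $y\in I_0$ and let $r>0$ be smaller than a constant depending on $\eta,N,p,\nu$. Suppose that $1/4\le S_0\le4$ and $D>0$ at $y$ for all $t\in[r,2r]$. Then there are finitely many $t_j\in\mathcal T=[r,2r]\cup[\theta,1]$ and weights $g_j$ such that*
$$\|g\|\le Cr^{-\nu-1},\qquad\Big|\sum_jg_j\mathcal L_{y,t_j}P-P(0)\Big|\le Cr^{-\nu-1}(\zeta+r^N)\|P\|\quad(P\in\mathcal P).$$

*Proof.* For $\|P\|=1$, put
$$\Delta=r^{-\nu-1}\Big\{\max_{t\in\mathcal T}|\mathcal L_{y,t}P|+\zeta+r^N\Big\}.$$
We claim that $|P(0)|\le C\Delta$. In proving this we may assume that $\Delta$ is small.

By (S2), $|F(y+u)-\pi(u)|\le Cr^{\nu+1}\Delta$ for $|u|\le2r$. Let $q=1+\pi^{(\nu+1)}$. For $t\in[r,2r]$, integrating by parts $\nu+1$ times gives
$$T_k=\int K(v)v^kP(tv)q(tv)\,dv+O(\Delta),$$
and likewise for $S_k$. The integrals are polynomials in $t$ of bounded degree with bounded coefficients.

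Substitute these polynomials in $S_2T_0-S_1T_1$. The result is a polynomial of bounded degree that is $O(\Delta)$ on $[r,2r]$, because $D\le16$. It is therefore $O(\Delta)$ at $t=0$, where it equals $\mu_2q(0)^2P(0)$. Since $q(0)=S_0+O(\Delta+r)\ge1/8$, the claim follows.

Now work in the dual space of $\mathcal P$. Form the sum of the absolutely convex hull of $\{\mathcal L_{y,t}:t\in\mathcal T\}$ and the ball of radius $\zeta+r^N$, and multiply it by $Cr^{-\nu-1}$. This set is compact and convex. The claim says that its support function dominates the functional $P\mapsto P(0)$. By separation, the set contains that functional. ∎

*Proof of Theorem 2.* Fix $0<a<1/(\nu+2)$ and an integer $N\ge s/a$. Put $h=n^{-1/(2s+1)}$, $r=h^a$ and $\zeta=h^s$. Let $\Omega$ be the set of Lebesgue points in $(0,1)$ at which $f>0$.

Call $y\in\Omega$ *typical* if $P_n(y+hrA)/\{hrf(y)\}$ is within $\kappa_0$ of $|A|$ for all intervals $A\subset[-3,3]$. Here $\kappa_0$ is a small constant depending only on $K$. By (F2), each $y\in\Omega$ is typical with probability tending to one. Let $A_n$ be the set of typical $y$ with $Q^*(y)>h^{s-a(\nu+2)}$. We show that $\mathrm E|A_n|\to0$.

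Fix $\eta$ and $x\in\Omega$. By (F2), with probability tending to one, Lemma 2 applies to
$$\lambda(A)=P_n(x+hA)/\{hf(x)\}.$$
Let $y\in x+hI_0$ be typical with $1/2\le f(y)/f(x)\le2$. Then Lemma 3 applies at $(y-x)/h$. Taking $P=1$ there shows that the weights sum to $1+o(1)$, and we normalize them to sum to one.

On the original scale, the bandwidths lie in $[hr,h]$ and satisfy (F4), and $M_k(ht)=h^k\mathcal L_{(y-x)/h,t}u^k$. So (S1) gives
$$Q^*(y)\le Cr^{-\nu-1}\{h^s+(nhr)^{-1/2}\}\le Ch^{s-a(\nu+3/2)},$$
with $C$ depending on $x$ and $\eta$ but not on $y$. Thus $y\notin A_n$ for large $n$.

The points $y\in[x,x+h/2]$ with $f(y)/f(x)\notin[1/2,2]$ have measure $o(h)$. Consequently,
$$\limsup_n\,h^{-1}\,\mathrm E\big|A_n\cap[x,x+h/2]\big|\le\eta\qquad(x\in\Omega).$$
Integrate over $x\in\Omega$, using the bound $1/2$ on the integrand, Fatou's lemma and Fubini's theorem. This yields
$$\limsup_n\int_\Omega \mathrm P(y\in A_n)\,h^{-1}\big|\Omega\cap[y-h/2,y]\big|\,dy\le\eta .$$
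The factor multiplying the probability is bounded and tends to $1/2$ for almost every $y\in\Omega$. Hence $\limsup\mathrm E|A_n|\le2\eta$. The set $A_n$ does not depend on $\eta$, so $\mathrm E|A_n|\to0$.

Since $f$ is integrable, it follows that $\mathrm P\{Q^*(X_0)>h^{s-a(\nu+2)}\}\to0$. As $a$ can be arbitrarily small, (3.2) gives the bound on $R$.

For the weights, let $n_h$ count the observations with $|u_i|\le h$. Then $n_h=O_p(nh)=O_p(h^{-2s})$. For every $t$,
$$1=\sum_i\ell_i(t)\le(n_h^{1/2}+h^{-s})\Gamma(t).$$
Therefore $\|\check g\|\le O_p(h^{-s})Q^*(X_0)$, which completes the proof. ∎

### S4. Proof of Theorem 3

Put $h=n^{-1/(2\gamma_1+1)}\ge n^{-1/5}$, and work on the event in (F3) with $z=\log n$. Uniformly in $x$ and $f$, all bandwidths $t\asymp h$ are regular. By (F1), $M_k(t)$ differs from its population version $\bar M_k(t)$ by
$$O(h^{k-1}n^{-1/2}\log n)=O(n^{-1/2}),\qquad k\ge2.$$

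First suppose that $x$ is within $c_0h$ of an endpoint, say $0$. Let $\mu_k^+=\int_0^1v^kK(v)dv$. For $j=1,\dots,p$,
$$h^{-k}M_k(jh)=\beta_kj^k+O(c_0)+o(1),\qquad \beta_k=\frac{\mu_2^+\mu_k^+-\mu_1^+\mu_{k+1}^+}{\mu_0^+\mu_2^+-(\mu_1^+)^2}.$$
The ratios $\mu_{k+1}^+/\mu_k^+$ increase strictly, so $\beta_k<0$ for $k\ge2$. Fix $c_0$ small. Then the equations
$$\sum_jg_j=1,\qquad\sum_jg_jM_k(jh)=0\quad(2\le k\le p)$$
have a bounded solution, and (S1) gives $Q^*\le C\{h^s+(nh)^{-1/2}\}$. At $x\in\{0,1\}$ we may instead take $h=n^{-1/(2s+1)}$, which proves the last assertion of the theorem.

For all other $x$, let $J=p+\lceil\alpha\rceil$ and $t_j=jc_0h/J$ for $j=1,\dots,J$. Expanding $f$ about $x$ gives
$$\bar M_k(t)=\sum_{l=k}^Jc_{kl}t^l+O(t^{k+\alpha}),\qquad t\le c_0h,$$
with bounded coefficients. Also $M_2(t_j)/t_j^2\to\mu_2$ uniformly. Hence the $J$ equations
$$\sum_jg_j=1,\qquad\sum_jg_jM_2(t_j)=0,\qquad\sum_jg_jj^l=0\quad(3\le l\le J)$$
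have a bounded solution. For these weights, (S1) gives
$$Q^*\le C\{h^{3+\alpha}+h^s+(nh)^{-1/2}\}\le C\rho_n(\gamma_1).$$
Now apply (3.2). ∎

If the second equation is replaced by $\sum_j g_jj^2=0$, the weights are nonrandom and $h^{3+\alpha}$ becomes $h^{2+\alpha}$. Taking $h=n^{-1/(2\gamma_0+1)}$ then attains the rate in Theorem 4(ii).

### S5. Proof of Theorem 4

All functions are written in terms of $u\in[-1/2,1/2]$. Let $\gamma$ be $\gamma_1$ in part (i) and $\gamma_0$ in part (ii). Put $h=An^{-1/(2\gamma+1)}$, where $A$ is a constant chosen below. A combination has the form $\sum w_iY_i$ with $\sum w_i^2\le R^2$.

Suppose that $M=q+\psi$, where $cM\in\Sigma(s,L)$ and $\int\psi^2\le C/n$. By Markov's inequality, $\sum\psi(u_i)^2\le C$ with probability at least $1-\eta/2$. On that event, the Cauchy–Schwarz inequality shows that every combination satisfies
$$\Big|\sum_iw_iq(u_i)-M(0)\Big|\le CR.\tag{S4}$$
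If $\gamma=s$, take $f=1$, $q=0$, and let $M=\psi$ be a smooth bump of width $h$ and height $h^s$. This proves the theorem in that case. From now on $\gamma<s$.

For a smooth function $V$, integrating $(t^2-u^2)K(u/t)V'(u)$ by parts gives
$$t^2\int K(u/t)V'\,du=\int K(u/t)\{u^2V'+(2\nu+2)uV\}\,du.\tag{S5}$$
We also have $\mu_2=1/(2\nu+3)$ and $\mu_4/\mu_2=3/(2\nu+5)$.

Let $V_0$ be smooth and odd, with $V_0=0$ on $[0,1/2]$ and $V_0(v)=1/v$ for $v\ge1$. Let $a>0$ be a small constant, independent of $A$.

*Part (i).* Here $\gamma=3+\alpha$. Put $V(u)=ah^{2+\alpha}V_0(u/h)$ and $f=1+V'/u$. The perturbation $V'/u$ is odd, and $f\in\mathcal F(\alpha)$. Define $q$ by
$$qf=u^3+\frac{\mu_4}{\mu_2}\{u^2V'+(2\nu+2)uV\}.$$
The expression in braces is even. By parity and (S5), integration against $K(u/t)$ gives the following values.

| Function | $u^2f$ | $uf$ | $qf$ | $uqf$ |
|---|---|---|---|---|
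| Integral | $\mu_2t^3$ | $\int K(u/t)V'$ | $(\mu_4/\mu_2)t^2\int K(u/t)V'$ | $\mu_4t^5$ |

Thus the population fit to $q$ is zero for *every* $t\le1/2$.

Rearranging the definition gives
$$q=u^3+\frac{2\nu+2}{2\nu+5}\cdot\frac{3uV-u^2V'}{f}.$$
For $|u|\ge h$ this equals $u^3+\delta/f$, where $\delta=4ah^{\gamma}(2\nu+2)/(2\nu+5)$. Take $M=u^3+\delta$ and $\psi=M-q$. Then $|\psi|\le C\delta\min(1,h^3/|u|^3)$, so $\int\psi^2\le C\delta^2h\le C/n$.

We next bound the empirical fits to $q$. Work on the event in (F3), with $z$ fixed so that its probability is at least $1-\eta/2$.

* For $t\ge n^{-1/4}$, the supremum and variation of $q$ on the window are $O(t^3)$. By (F1), the empirical fit is $O(n^{-1/2})$.
* For $t<n^{-1/4}$ and large $n$, we have $q=u^3$ on the window. A weighted least squares line is a convex combination of the lines through pairs of data points. The line through the points of $u^3$ at $u$ and $v$ has intercept $-uv(u+v)$. So the fit is at most $2t^3\le n^{-1/2}$ in absolute value.

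Hence all fits to $q$ are bounded by $C_1n^{-1/2}$, where $C_1$ does not depend on $A$. It follows that $|\sum w_iq(u_i)|\le C_1\Lambda\rho_n(\gamma)$. Choose $A$ so large that $\delta\ge2C_1\Lambda\rho_n(\gamma)$. Then (S4) gives $R\ge c\rho_n(\gamma)$.

*Part (ii).* Here $\gamma=2+\alpha$. We compare two designs.

* The first is $f=1$, with $M=q=u^2$ and $\psi=0$.
* The second has $f$ proportional to $1+V'$, where now $V(u)=ah^{1+\alpha}V_0(u/h)$. It belongs to $\mathcal F(\alpha)$.

For the second design, define $q$ by
$$q\,(1+V')=u^2+\mu_2\{u^2V'+(2\nu+2)uV\}.$$
Both designs are symmetric. By (S5), in both cases the population fit to $q$ is $\mu_2t^2$ for every $t\le1/2$.

In the second case, $q=u^2+\delta/(1+V')$ for $|u|\ge h$, where $\delta=2ah^\gamma(2\nu+2)/(2\nu+3)$. Take $M=u^2+\delta$ and $\psi=M-q$. Then $|\psi|\le C\delta\min(1,h^2/u^2)$, so again $\int\psi^2\le C/n$.

The argument of part (i), with two-point intercepts $-uv$, shows that all empirical fits to $q$ are within $C_1n^{-1/2}$ of $\mu_2t^2$. Put $b=\mu_2\sum g_jh_j^2$. This number is nonrandom and is the same for both designs. By (S4), with probability at least $1-\eta$ in each case,
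$$|b|\le CR+C_1\Lambda\rho_n(\gamma)\quad\text{under the first design},$$
$$|b-\delta|\le CR+C_1\Lambda\rho_n(\gamma)\quad\text{under the second}.$$
One of $|b|$ and $|b-\delta|$ is at least $\delta/2$. Choose $A$ so that $\delta\ge4C_1\Lambda\rho_n(\gamma)$, and take the corresponding design. ∎
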